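# How Cheap Can a Top-$K$ Oracle Be? Submodular Scores and Bipartite Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillutla, Roulet, Kakade and Harchaoui smooth the structural hinge loss using the $K$ best outputs of an inference problem. For outputs with $p$ components, their top-$K$ oracle costs $O(pK)$ minimum cuts for submodular energies and $O(Kp^3)$ time for bipartite matchings. We study how far these costs can be reduced. For submodular energies accessed through an exact minimizer, $\Theta(p+K^2)$ calls are necessary and sufficient when $2\le K\le p$. The bound $O(pK)$ is optimal when $K$ is a fixed integer power of $p$. For matchings with integer costs, we list the $K$ best in expected time $\widetilde O(p^3+Kp)$. Up to logarithmic factors, each additional matching then costs only the time needed to write it down.

## 1 Introduction

Training a max-margin structured predictor by $\ell_2^2$ smoothing calls for repeated evaluation of

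$$h_{\mu,K}(z)=\max_{u\in\Delta^{K-1}}\Big\{\sum_{i=1}^K u_i z_{(i)}-\frac{\mu}{2}\big(\|u\|_2^2-1\big)\Big\},\tag{1}$$

where $z_{(1)}\ge z_{(2)}\ge\cdots$ are the scores of the possible outputs and $\mu>0$. Pillutla et al. (2019) call a routine that returns this value and the associated gradient a *top-$K$ oracle*. Their convergence bounds concern the untruncated smoothing, which (1) recovers only when $K$ is large enough. The growth of the oracle's cost with $K$ therefore limits how much smoothing one can afford.

This matters most for graph cuts and matchings, where exact entropy smoothing is #P-hard. Prop. 14 of Pillutla et al. implements the top-$K$ oracle in both cases, but each further output requires fresh max-marginals of the whole model. We determine when that expense can be avoided.

**Submodular Scores.** We prove a lower bound for every randomized algorithm that sees the energy through an exact minimizer, even one that may add arbitrary submodular terms before each call. A deterministic algorithm matches it for all $2\le K\le p$. For graph cuts, this algorithm needs $2(p-1)$ cuts in the full graph, whatever the value of $K$. Its other $K^2$ cuts are in a graph with at most $K+3$ nodes.

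**Bipartite Matchings.** We reduce the time per output from $O(p^3)$ to $\widetilde O(p)$, which is optimal for listing up to logarithmic factors. In particular, the $p^2$ best matchings can be found in time $\widetilde O(p^3)$.

Sec. 2 fixes the oracle model. Sec. 3 treats submodular scores and Sec. 4 treats matchings. Sec. 5 applies both results to exact smoothing.

### 1.1 Related Work

**Table 1.** Cost of finding the $K$ best outputs. Here $m\le p^2$ is the number of edges of the bipartite graph and $t\ge1$ is a fixed integer.

| Setting | Source | Cost |
|---|---|---|
| Submodular | Lawler (1972); Pillutla et al. (2019) | $O(pK)$ calls |
| | Thm. 4 | $2(p-1)+K^2$ calls |
| | Thm. 3, $2\le K\le p$ | $\Omega(p+K^2)$ calls |
| | Thm. 3, $K=p^t$ | $\Omega(pK)$ calls |
| Matchings | Chegireddy and Hamacher (1987); Pillutla et al. (2019) | $O(Kp^3)$ time |
| | Thm. 9 | $\widetilde O(pm+Kp)$ time |
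| | Size of the list | $\Omega(Kp)$ time |

**Ranking by Partitioning.** Murty (1968) and Lawler (1972) partition the unlisted outputs according to their first disagreement with a listed one. Yanover and Weiss (2004) give the max-marginal variant used by Pillutla et al. Eppstein (2014) surveys the area. Shrinking an instance to size depending on $K$ appears in Eppstein (1992) for spanning trees. Uno (2001) trims subproblems when enumerating unweighted matchings.

**Cuts.** Yeh et al. (2010) rank cuts at the cost of one push-relabel computation per cut. Baswana et al. (2025) find a second minimum cut with $\widetilde O(\sqrt p)$ maximum flows. Repeating this gives $\widetilde O(K\sqrt p)$ flows, which is fewer than ours for $K\ll\sqrt p$. These methods inspect the graph, so our lower bound does not apply to them. Our upper bound combines uncrossing in the manner of Gomory and Hu (1961) with the ancestor tree of Cheng and Hu (1991).

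**Matchings.** The standard bound is the $O(Kp^3)$ of Chegireddy and Hamacher (1987); see also El Maalouly et al. (2025). Each output there costs a shortest-cycle computation. The subcubic shortest-path algorithm of Alman and Vassilevska Williams (2026) lowers the exponent of that computation slightly.

Our proof borrows several tools: inherited dual variables (Miller et al., 1997), roundtrip balls (Roditty et al., 2008), detours from a shortest-path tree (Eppstein, 1998), random sampling to hit long paths (Ullman and Yannakakis, 1991), and isolation (Mulmuley et al., 1987). The new step is to pass from each subproblem to its children a description of all relevant cycles, of size $O(p)$ per solution.

### 1.2 Notation

We write $[p]=\{1,\dots,p\}$, $\Delta^{K-1}$ for the probability simplex in $\mathbb R^K$, and $\triangle$ for symmetric difference. Cycles are simple, while closed walks may repeat vertices. The notation $\widetilde O$ hides factors polylogarithmic in $p$, $K$ and, for integer costs, their largest magnitude $W$.

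## 2 Inference Oracles

We minimize energies or costs, which are the negatives of scores. The maximizer in (1) is the projection of $(z_{(1)},\dots,z_{(K)})/\mu$ onto the simplex. The oracle's gradient is the corresponding weighted sum of the score gradients of the $K$ best outputs. Our algorithms list these outputs. Our lower bound in Sec. 3 holds even if only the number (1) is requested.

**Fact 1** (Pillutla et al., 2019, Props. 3 and 4). *Let $z\in\mathbb R^n$ and $1\le k<n$. The projection of $z/\mu$ onto the simplex has at most $k$ nonzero entries if and only if*
$$\mu\le\sum_{i=1}^k\big(z_{(i)}-z_{(k+1)}\big).$$
*In that case the top-$k$ oracle returns the value and gradient of the untruncated smoothing.*

Identify binary outputs with subsets of $[p]$. An energy $E$ is *submodular* if $E(X)+E(Y)\ge E(X\cap Y)+E(X\cup Y)$ for all $X,Y$. Following Pillutla et al., it is *unambiguous* if its values are distinct.

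**Definition 2.** In a *minimization call*, the algorithm supplies a submodular function $g:2^{[p]}\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It receives a minimizer $X$ of $E+g$ and the value $E(X)$. Ties are broken by a fixed order on sets.

Such a call can fix variables, force variables to be equal, or add unary terms and attractive edges. Each max-marginal takes one call.

## 3 Submodular Scores

### 3.1 Oracle Complexity

**Theorem 3.** *Let $\mu>0$, and let the integers $0\le t<q\le p$ satisfy $(q+1)^t<K\le 2^p$. Suppose a randomized algorithm makes at most $n$ minimization calls and, for every unambiguous submodular $E$, returns $h_{\mu,K}(-E)$ with probability at least $2/3$. Then*
$$n\ge\frac13\binom{q}{t+1}.$$

**Theorem 4.** *The $K$ cheapest sets of an unambiguous submodular energy can be listed deterministically with at most $2(p-1)+K^2$ minimization calls and polynomial additional time. For a pairwise energy, each call is a minimum cut, and all but $2(p-1)$ of them are in a graph with at most $K+3$ nodes.*

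**Corollary 5.** *The top-$K$ oracle takes $\Theta(p+K^2)$ minimization calls for $2\le K\le p$. For each fixed integer $t\ge1$, it takes $\Theta(pK)$ calls at $K=p^t$.*

*Proof.* For the first claim, use Thm. 4, and apply Thm. 3 with $(t,q)=(0,p)$ and, when $K\ge4$, with $(t,q)=(1,K-2)$. For the second, take $q=p-2$ and use Lawler's $O(pK)$ upper bound. ∎

### 3.2 Proof of the Lower Bound

We use the standard device of lowering one hidden value of a function. Strict submodularity prevents a call from examining two possible locations at once.

*Proof of Thm. 3.* Fix $Q\subseteq[p]$ of size $q$, and let $\mathcal A$ be the family of its subsets of size $t+1$. Define
$$\varphi(X)=|X|(2p-|X|)+p^2|X\setminus Q|,\qquad E_0(X)=2\varphi(X)+\sum_{v\in X}2^{-v}.$$
If neither of $X,Y$ contains the other, then
$$E_0(X)+E_0(Y)-E_0(X\cap Y)-E_0(X\cup Y)=4\,|X\setminus Y|\,|Y\setminus X|\ge4.\tag{2}$$
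For $A\in\mathcal A$, obtain $E_A$ from $E_0$ by subtracting $1$ at the single set $A$. By (2), all these energies are submodular. They are unambiguous because the fractional part of a value determines the set.

The instances are $\varepsilon E_0$ and the $\varepsilon E_A$, where $0<\varepsilon<\mu/(K\max E_0)$. Since $g$ can be rescaled, we omit $\varepsilon$ when discussing calls.

*The answers differ.* Let $\theta$ be the common value of $2\varphi$ on $\mathcal A$. The sets with $E_0<\theta$ are exactly the subsets of $Q$ of size at most $t$. Their number $n_0$ is at most $(q+1)^t<K$. Under $E_A$, one more set lies below $\theta$. So the $(n_0+1)$th smallest energy strictly decreases, and no order statistic increases.

By Fact 1 and the choice of $\varepsilon$, all $K$ optimal weights in (1) are positive for $\varepsilon E_0$. Using the same weights for $\varepsilon E_A$ gives
$$h_{\mu,K}(-\varepsilon E_A)>h_{\mu,K}(-\varepsilon E_0).$$

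*A call examines at most one candidate.* Let $a=\min(E_0+g)$, and say that $g$ *exposes* $A$ if $(E_0+g)(A)\le a+1$. If it does not, the call returns the same answer for $E_0$ and $E_A$. If it exposed distinct $A,A'\in\mathcal A$, then (2) and the submodularity of $g$ would give
$$2a+2\ge (E_0+g)(A\cap A')+(E_0+g)(A\cup A')+4\ge2a+4,$$
which is impossible.

Now run the algorithm on $E_0$. Some $A\in\mathcal A$ is exposed with probability at most $n/|\mathcal A|$. On $E_A$, the algorithm therefore returns the answer for $E_0$ with probability at least $2/3-n/|\mathcal A|$. That answer is wrong, so this probability is at most $1/3$. ∎

**Remark 6.** The energies $E_A$ have a higher-order term. A weaker statement holds for pairwise energies, by a linear-algebraic argument like that of Graur et al. (2020). Allow ties, and consider deterministic algorithms whose functions $g$ take values in $\{0,+\infty\}$. Let $4\le K\le p$ and $q=K-2$.

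For small $\delta$, the energy $\varphi(X)+\sum_{\{u,v\}\subseteq X\cap Q}\delta_{uv}$ is pairwise, submodular and strictly increasing. A call thus returns the least feasible set and reveals one linear function of $\delta$. After fewer than $\binom q2$ calls at $\delta=0$, some small $\delta$ with a negative entry is consistent with every answer. It lowers the $K$th energy and leaves the first $K-1$ unchanged. Scaling as above, $\binom{K-2}{2}$ calls are necessary.

### 3.3 Proof of the Upper Bound

Let $X_1,X_2,\dots$ be all subsets of $[p]$ in increasing order of energy. A set *separates* two elements if it contains exactly one of them. Let $\mathcal P_i$ be the partition of $[p]$ into classes of elements that none of $X_1,\dots,X_i$ separates. Arbitrary sets could produce $2^i$ classes. Submodularity allows far fewer.

**Lemma 7.** *For every $i\ge1$, $|\mathcal P_i|\le|\mathcal P_{i-1}|+1$.*

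*Proof.* Suppose $X=X_i$ splits two classes $A,B$ of $\mathcal P_{i-1}$. Some cheaper set $Y$ contains one of them, say $A$, and is disjoint from the other. Then $X\cap Y$ splits $A$ and $X\cup Y$ splits $B$, so neither is cheaper than $X$. This gives
$$2E(X)\le E(X\cap Y)+E(X\cup Y)\le E(X)+E(Y)<2E(X),$$
a contradiction. ∎

Let $\sigma(u,v)$ be the cheapest set separating $u$ and $v$. Two calls compute it. The sets of this form are exactly the $X_i$ with $\mathcal P_i\ne\mathcal P_{i-1}$, and we call them *splitting sets*. The next lemma is a form of the theorem of Cheng and Hu (1991), with a short proof for completeness.

**Lemma 8.** *All splitting sets can be found with $2(p-1)$ calls.*

*Proof.* Process $v=2,\dots,p$, keeping the family $\mathcal C$ of all sets $\sigma(u,x)$ with $u,x<v$, sorted by energy. Choose $u<v$ to maximize the length of the initial run of members of $\mathcal C$ that do not separate $u$ and $v$. Compute $X=\sigma(u,v)$. We claim that adding $X$ restores the invariant.

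Take any other $x<v$ and let $Y=\sigma(u,x)\in\mathcal C$. Suppose $X=Y$. Then neither $X$ nor any cheaper set separates $x$ and $v$, so $x$ has a longer run than $u$. Hence $X\ne Y$.

The cheaper of $X,Y$ separates $u$ from exactly one of $v,x$, and so it separates $v$ and $x$. No set cheaper than both does so. Thus $\sigma(v,x)\in\{X,Y\}$. ∎

*Proof of Thm. 4.* Take the $K$ cheapest splitting sets, or all of them if there are fewer. They generate $\mathcal P_i$ for some $i\ge K$. By Lemma 7, this partition has at most $K+1$ classes. Each of $X_1,\dots,X_K$ is a union of classes, so we may treat every class as one binary variable.

On $a$ binary variables, Lawler's procedure lists the $K$ best assignments with at most $1+(K-1)a$ calls that fix variables. For $a\le K+1$, this is at most $K^2$. For a pairwise energy, merging a class amounts to contracting its nodes, which leaves at most $K+1$ nodes besides the source and sink. ∎

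## 4 Bipartite Matchings

### 4.1 Complexity of the Top-$K$ Oracle

Let $G$ be a bipartite graph with $p\ge2$ vertices on each side, $m\ge p$ edges and edge costs $c$. All matchings below are perfect.

**Theorem 9.** *For integer costs in $[-W,W]$, a randomized algorithm lists $K$ cheapest matchings of $G$, or all matchings if there are fewer, in expected time $\widetilde O(pm+Kp)$. Its output is always correct. Ties are allowed.*

**Remark 10.** The list has size $Kp$. Reporting only the differences between successive matchings saves little in the worst case. If $G$ consists of $\lceil\log_2K\rceil$ disjoint cycles of equal length, any two matchings differ in $\Omega(p/\log K)$ edges.

A start-up cost is also unavoidable, by a folklore reduction. Given a digraph with positive weights, use them as assignment costs and give the diagonal cost zero. The second cheapest matching then costs the length $\gamma$ of a shortest cycle. For $\mu>\gamma$, the value (1) with $K=2$ is $(\mu-\gamma)^2/(4\mu)$, which determines $\gamma$. The term $pm$ is the classical bound for this problem, and we do not claim that it is optimal.

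We deduce Thm. 9 from a threshold version, which allows real costs. Fix $\tau$, and call a matching a *solution* if its cost is at most $\tau$.

**Proposition 11.** *There is a randomized algorithm that lists exactly the solutions. If there are at most $K$ solutions and their costs are distinct, it finishes within $\widetilde O(pm+Kp)$ operations with probability at least $1/2$.*

The algorithm is a Murty-type recursion in a random order. We show that a subproblem with $k$ solutions costs $\widetilde O(pk)$, and that a solution belongs to polylogarithmically many subproblems on average.

### 4.2 Cycles and Balls

Given a matching $N$, direct its edges from right to left with length $-c(e)$. Direct all other edges from left to right with length $c(e)$. We say that the graph is *oriented by $N$*. Its directed cycles are the $N$-alternating cycles, and such a cycle has length
$$\ell(C)=c(N\triangle C)-c(N).$$
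For any matching $M$, the set $M\triangle N$ is a union of vertex-disjoint directed cycles.

A potential $\pi$ is *feasible* on a set of arcs if $\ell(a,b)+\pi(a)-\pi(b)\ge0$ for each of them. Passing to these reduced lengths preserves the lengths of closed walks and permits the use of Dijkstra's algorithm.

For a digraph $H$, let $\mathrm{Ball}(y,H,s)$ be the subgraph formed by all arcs on closed walks through $y$ of length at most $s$. Given a feasible potential, two runs of Dijkstra's algorithm compute it.

**Lemma 12.** *Suppose $H$ has nonnegative lengths and at most $k$ cycles of length at most $s$. Let $B=\mathrm{Ball}(y,H,s)$ be nonempty. Then $y$ and each arc of $B$ lie on such a cycle, and $B$ has at most $|V(B)|-1+k$ arcs.*

*Proof.* The first claim follows by decomposing a closed walk into cycles.

For the second, let $T^+$ and $T^-$ be shortest-path trees from $y$ and to $y$, restricted to $V(B)$. Both are spanning trees of $B$. For an arc $e=(a,b)$ of $B$ outside $T^+$, follow $T^-$ from $b$ until it first meets the $T^+$-path from $y$ to $a$, say at $x$. Then
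$$C_e=T^+[x,a]+e+T^-[b,x]$$
is a cycle of length at most $s$.

This cycle has an arc outside $T^-$, and every such arc lies in $T^+[x,a]+e$. Starting from any such arc, inclusive, the first arc of $C_e$ outside $T^+$ is $e$. Hence $C_e$ determines $e$, and at most $k$ arcs of $B$ lie outside $T^+$. ∎

### 4.3 The Algorithm

Encode a matching by writing the partner of each left vertex in binary. This uses $L=p\lceil\log_2p\rceil$ digits. Put the digits in a uniformly random order, chosen once for the whole run.

Let $G(N,j)$ consist of the edges consistent with the first $j$ digits of $N$. Its matchings are exactly those that agree with $N$ in these digits. Membership of an edge can be tested in $O(\log p)$ time.

With the orientation by $N$, a cycle is *short* if its length is at most $s=\tau-c(N)$. Distinct short cycles $C$ give distinct solutions $N\triangle C$.

**Definition 13.** A tuple $(N,i,\pi,\mathcal B)$ is *valid* if the following hold.

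1. $N$ is a solution and is a cheapest matching of $G(N,i)$.
2. $\mathcal B$ is a list of pairs $(y,B)$ with $B\subseteq G(N,i)$. Every short cycle of $G(N,i)$ passes through $y$ and lies in $B$ for some pair.
3. $\pi$ is feasible on all arcs in $\mathcal B$.

We call $\mathcal B$ a *cover*. Its *size* is the sum of the numbers of arcs in its subgraphs.

---

**Algorithm 1.** $\mathrm{List}(N,i,\pi,\mathcal B)$

Write $G_j=G(N,j)$ and $s=\tau-c(N)$.

1. For each power of two $J\le L$, compute
$$U_J=\bigcup_{(y,B)\in\mathcal B}\mathrm{Ball}\big(y,\;B\cap G_{\max\{i,J-1\}},\;s\big).$$
2. Set $\mathcal S=\{N\}$.
3. For $j=L,L-1,\dots,i+1$:

   a. Let $J$ be the power of two with $J\le j<2J$, and set $U=U_J\cap G_{j-1}$. Let $z$ be the left vertex to which digit $j$ belongs.

   b. Find a shortest cycle $C$ of $U$ that leaves $z$ by an edge outside $G_j$. If no such cycle is short, proceed to the next $j$.

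   c. Set $N'=N\triangle C$ and $s'=s-\ell(C)$. Compute $\pi'$ as in the proof of Lemma 14.

   d. Start a new list $\mathcal B'$. For each cycle $C'$ with $N\triangle C'\in\mathcal S$ and $\ell(C')\le s'$ that shares no vertex with $C$, add $(y,C')$, where $y$ is any vertex of $C'$.

   e. Set $D=\mathrm{Ball}(z,U,s)$, and let $D'$ be $D\cap G(N',j)$ oriented by $N'$. Let $y_1,y_2,\dots$ be the vertices of $C$ with total degree at least three in $D$. For each $a$, add the pair
   $$\big(y_a,\ \mathrm{Ball}(y_a,\;D'-\{y_1,\dots,y_{a-1}\},\;s')\big)$$
   to $\mathcal B'$ if the ball is nonempty.

   f. Add the output of $\mathrm{List}(N',j,\pi',\mathcal B')$ to $\mathcal S$.
4. Return $\mathcal S$.

---

To start, the Hungarian method gives a cheapest matching $N$ and a potential feasible on all of $G$ in time $\widetilde O(pm)$. If there is no solution, stop. Otherwise call the procedure with $i=0$ and the cover $\{(y,G):y\text{ a left vertex}\}$, which has size $pm$.

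### 4.4 Correctness

**Lemma 14.** *On a valid input, all recursive calls have valid inputs, and Algo. 1 returns each solution in $G(N,i)$ exactly once.*

*Proof.* Use downward induction on $i$. We show that iteration $j$ starts with $\mathcal S$ equal to the set of solutions in $G_j$. This holds for $j=L$, since $N$ is the only matching of $G_L$.

By the cover property and Lemma 12,
$$U_J\text{ is the union of the short cycles of }G_{\max\{i,J-1\}}.\tag{3}$$
In particular, $U$ contains every short cycle of $G_{j-1}$.

*The new matching.* Let $G'$ be $G_{j-1}$ with the edges of $G_j$ at $z$ removed. The matchings of $G_{j-1}$ are partitioned into those of $G_j$ and those of $G'$.

If $M$ is a matching of $G'$, then $M\triangle N$ contains a cycle leaving $z$ by an edge outside $G_j$. Its other cycles have nonnegative length, by the optimality of $N$. Hence $G'$ has no solution when Step b fails. When Step b succeeds, $N'$ is a solution and a cheapest matching of $G'=G(N',j)$.

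*The new potential.* Delete from $U$ the arcs of $G_j$ leaving $z$. Let $d$ denote reduced distances from $z$ in the resulting graph, and let $x$ be the partner of $z$ in $N$. The cycle $C$ is a shortest path from $z$ to $x$ followed by the arc $(x,z)$. Set
$$\pi'(v)=\pi(v)+\min\{d(v),d(x)\}.$$
By the triangle inequality, $\pi'$ is feasible on this graph. The arcs of the path now have reduced length zero, so they can be reversed. The arc $(x,z)$ is absent from $G'$. Thus $\pi'$ is feasible on $U\cap G'$ oriented by $N'$, which contains every arc placed in $\mathcal B'$.

*The new cover.* Let $C'$ be a short cycle of $G'$ oriented by $N'$. If it shares no vertex with $C$, it is also an $N$-alternating cycle of $G_j$ with length at most $s'$. Then $N\triangle C'$ is already in $\mathcal S$, and Step d includes it.

Suppose instead that $C'$ meets $C$. The matching $M=N'\triangle C'$ is a solution in $G'$. Therefore
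$$M\triangle N=C\triangle C'=C_0\cup C_1\cup\dots\cup C_r,$$
where the $C_a$ are disjoint $N$-alternating cycles with nonnegative lengths summing to at most $s$. All of them lie in $U$. One, say $C_0$, leaves $z$ by an edge outside $G_j$, so $\ell(C_0)\ge\ell(C)$. Both $C$ and $C_0$ lie in $D$.

Every other $C_a$ meets $C$. Indeed, a cycle in $C\triangle C'$ that avoided $C$ would be contained in $C'$, hence equal to it, whereas $C'$ meets $C$. So $C$ and $C_a$ combine into a closed walk through $z$ of length
$$\ell(C)+\ell(C_a)\le\ell(C_0)+\ell(C_a)\le s.$$
It follows that $C'\subseteq C\cup C_0\cup\dots\cup C_r\subseteq D$, and so $C'\subseteq D'$.

Finally, $C'\ne C$ as edge sets, because $(x,z)$ is absent from $G'$. Two distinct cycles that meet have a common vertex of degree at least three in their union. So $C'$ contains some $y_a$. For the least such $a$, it lies in the ball added in Step e.

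The recursive input is therefore valid. By induction, Step f adds exactly the solutions in $G'$, and $\mathcal S$ becomes the set of solutions in $G_{j-1}$. ∎

### 4.5 Running Time

Assume that there are at most $K$ solutions and that their costs are distinct. For distinct matchings $M,M'$, let $\rho(M,M')$ be the number of digits in which they differ, and let $j(M,M')$ be the position of the first difference. Set $\Lambda=2\ln K+2$. The *weight* of a call is the number of solutions it returns.

**Lemma 15.** *With probability at least $1/2$, both of the following hold.*

*(i) Any two distinct solutions satisfy $\rho(M,M')\,j(M,M')\le L\Lambda$.*

*(ii) The weights of all calls sum to $O(K\Lambda\log L)$.*

*Proof.* For a pair at distance $\rho$,
$$\Pr\big[j(M,M')>L\Lambda/\rho\big]\le(1-\rho/L)^{\lfloor L\Lambda/\rho\rfloor}\le e^{1-\Lambda}.$$
A union bound shows that (i) fails with probability less than $1/4$.

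Fix a solution $M$. Let $N_j$ be the cheapest solution that agrees with $M$ in the first $j$ digits. It depends only on the first $j$ entries of the random order. Apart from the initial call, the calls that return $M$ correspond to the positions $j$ at which $N_{j-1}$ differs from $M$.

Given the first $j-1$ entries of the order, this event has probability $\rho(N_{j-1},M)/(L-j+1)$, where $\rho(M,M)=0$. Count only the occurrences with $\rho(N_{j-1},M)\le L\Lambda/j$. Their expected number is at most
$$\sum_{j=1}^L\frac{L\Lambda}{j(L-j+1)}\le2\Lambda(1+\ln L).$$
Sum over $M$. By Markov's inequality, the total is at most $8K\Lambda(1+\ln L)$ with probability at least $3/4$. When (i) holds, every occurrence has been counted, which gives (ii). ∎

**Lemma 16.** *Every recursive call of weight $k$ receives a cover of size at most $6pk$. Under Lemma 15(i), a call of weight $k$ with a cover of size $b$ takes time $\widetilde O(b+pk)$, excluding its recursive calls.*

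*Proof.* *Size of the cover.* Consider a child of weight $k'$. Each cycle added in Step d is a short cycle of that child. There are fewer than $k'$ of them, with at most $2p$ arcs each.

By Lemma 12, each ball added in Step e contains a short cycle of the child that passes through $y_a$ and avoids $y_1,\dots,y_{a-1}$. These cycles are distinct, so there are at most $\min\{2p,k'\}$ such balls. The same lemma bounds each by $2p+k'$ arcs. The total size is at most
$$2pk'+\min\{2p,k'\}(2p+k')\le6pk'.$$

*Step 1.* There are $O(\log L)$ values of $J$, and each takes time $\widetilde O(b)$.

*Searches in $U$.* A short cycle in (3) gives a solution whose first difference from $N$ is at position $J$ or later. By Lemma 15(i), the cycle has at most $L\Lambda/J$ left vertices. There are fewer than $k$ such cycles. Counting arcs, we obtain
$$|U_J|\le\frac{2kL\Lambda}{J},\qquad\text{and likewise}\qquad |C|\le\frac{2L\Lambda}{j}.\tag{4}$$
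Constructing $U$ and finding $C$ and $D$ take a constant number of scans and Dijkstra runs. They cost $\widetilde O(kp/j)$.

*Step d.* When a matching $M$ enters $\mathcal S$, spend $O(p)$ time deciding whether $M\triangle N$ is a single cycle. If it is, store its length and an indicator array of its vertices. Testing all stored cycles against $C$ then takes $O(k|C|)$ time, which is $\widetilde O(kp/j)$ by (4).

*Step e.* The ball $D$ is strongly connected, so all its total degrees are at least two. Lemma 12 gives
$$\sum_{v\in V(D)}(\deg_D v-2)\le2k.$$
If no degree exceeds two, Step e adds nothing. Otherwise, replace each maximal path whose interior vertices have degree two by one arc, allowing loops and parallel arcs. This leaves $O(k)$ vertices and arcs.

Each replaced path either lies in $C$ or shares no edge with it, so it is also a directed path under $N'$. Discard those containing an edge outside $G(N',j)$. Every $y_a$ is retained, and closed walks through it traverse whole paths. Its ball can therefore be computed in the compressed graph in time $\widetilde O(k)$. There are at most $|C|$ such vertices, for a total of $\widetilde O(kp/j)$.

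*Remaining work.* Writing out $N'$, $\pi'$ and the uncompressed cover, and processing the child's output, takes $O(pk')$ time. The weights of the children sum to $k-1$. Since $\sum_{j\le L}1/j=O(\log L)$, the call takes time $\widetilde O(b+pk)$. ∎

*Proof of Prop. 11.* Lemma 14 gives correctness for every order of the digits, with or without ties. By Lemma 16, the running time is $\widetilde O(pm)$ plus $\widetilde O(p)$ times the sum of the weights. Lemma 15 bounds this by $\widetilde O(pm+Kp)$ with probability at least $1/2$. ∎

### 4.6 From Thresholds to Ranks

*Proof of Thm. 9.* Set $R=4m(K+1)^2$. Draw $r(e)$ independently and uniformly from $\{0,\dots,R-1\}$, and use the costs $c'=pR\,c+r$. Since $r(M)<pR$ for every matching $M$, sorting by $c'$ also sorts by $c$.

Suppose two of the $K+1$ cheapest matchings tie under $c'$, and let $e$ belong to exactly one of them. Their cost then appears among the $K+1$ smallest costs of matchings containing $e$, and also among the $K+1$ smallest costs of matchings avoiding $e$. Condition on all draws except $r(e)$. The first list is a fixed list shifted by $r(e)$, and the second is fixed. They intersect with probability at most $(K+1)^2/R$. By a union bound over $e$, the $K+1$ smallest costs are distinct with probability at least $3/4$.

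Now bisect over the integer thresholds in $[-pR(pW+1),\,pR(pW+1)]$, trying the upper endpoint first. This takes at most $I=O(\log(pKW))$ steps. At each threshold, make $\lceil\log_2(4I)\rceil$ independent runs of Prop. 11, stopping each at its time bound. Then act as follows.

- If a run finishes with exactly $K$ solutions, or with fewer at the upper endpoint, return them in sorted order.
- If a run finishes with fewer than $K$ solutions at any other threshold, raise the threshold.
- Otherwise, lower the threshold.

A finished run is exact, so any returned list is correct. Suppose the $K+1$ smallest costs are distinct. Then a stopping threshold exists. The search can take a wrong direction only if every run times out at a threshold with at most $K$ solutions. Over all steps, this has probability at most $1/4$. An attempt therefore succeeds with probability at least $1/2$, and we repeat it with fresh randomness until it does. ∎

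## 5 Exact Smoothing

Let $K_\mu$ be the number of outputs given positive weight by the untruncated $\ell_2^2$ smoothing. It need not be known in advance.

**Corollary 17.** *The outputs and weights that determine the exact smoothed loss and its gradient can be computed*

*(i) with $2(p-1)+O(K_\mu^2)$ minimization calls, for unambiguous submodular energies;*

*(ii) in expected time $\widetilde O(pm+pK_\mu)$, for matchings with integer costs.*

*Proof.* For $k=1,2,4,\dots$, list the $k+1$ best outputs. Stop when the inequality of Fact 1 holds or the outputs are exhausted. This happens at some $k<2K_\mu$. Sum the bounds of Thms. 4 and 9 over these values of $k$, computing the splitting sets only once in case (i). ∎

## 6 Future Directions

We determined the number of minimization calls needed by a top-$K$ oracle for submodular energies when $K\le p$ and when $K$ is a fixed integer power of $p$. For matchings, we brought the cost per output down to its size, up to logarithmic factors.

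Three questions remain open. First, for fixed $t$ and $p^{t-1}<K\le p^t$, Thm. 3 gives the lower bound $\Omega(p^t+K^{1+1/t})$. We match it throughout this range only for $t=1$. Second, Thm. 9 is randomized and depends on $\log W$, and a deterministic or strongly polynomial version would be of interest. Third, the bound $\Omega(Kp)$ concerns listing. It leaves room for an oracle that computes the smoothed gradient without writing down the matchings.
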